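# Optimally Robust Costs for Parsing with Additive Tree Metrics

Claude

*Autonomous unpublished manuscript*

This note answers a question raised by the parser of Parikh, Cohen and Xing (2014). That parser estimates an additive metric on the words of a sentence. It then uses a chart to minimize, over projective trees, a cost that is linear in the estimates. Its guarantee requires every distance to be accurate to within the cost gap divided by $8n$, where $n$ is the sentence length. **Which linear costs tolerate the largest possible error, and which of those can a chart minimize?**

We first construct costs with optimal tolerance by pairing up even sets of words. We then show that these span all such costs, with or without projectivity (Theorem 1). This corrects a uniqueness claim announced by Pardi (2010). Among costs that decompose over edges, as the parser's does, the optimal ones are exactly certain weighted quartet scores (Theorem 2). Among costs whose coefficients depend only on the shapes of paths, exactly one optimal cost is tractable, and it uses four distances per bracket (Theorem 3).

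## 1 Pairing Costs

A *tree* is an unrooted tree with internal degrees three, whose leaves are the words $[n]$, where $n\ge4$. We write $S\in u$ if $S$ is the set of words on one side of an edge of $u$. The words lie on a circle, and all intervals are cyclic. Let $\mathcal T$ be the set of all trees. Let $\mathcal U$ be the set of *projective* trees, those in which every $S\in u$ is an interval. Throughout, $\mathcal F$ is either $\mathcal U$ or $\mathcal T$.

A *frame* is a partition of $[n]$ into four nonempty blocks, required to be intervals if $\mathcal F=\mathcal U$. Two sets *cross* if they cut $[n]$ into four nonempty blocks. The four subtrees around an internal edge give a frame, grouped as $AB|CD$. A *flip* of the edge regroups them as $BC|DA$.

Vectors are indexed by unordered pairs of words, and $\delta_S$ is the indicator vector of the pairs separated by $S$. An additive metric on $u$, such as $d^{\mathrm{spectral}}$, has the form $d=\sum_e w_e\delta_{S_e}$. We assume $w_e>0$ and write $w_{\min}$ for the smallest internal edge length.

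A *cost* is a family of vectors $(c_u)_{u\in\mathcal F}$, which scores $u$ by $\langle c_u,\hat d\rangle$. Costs $c$ and $c'$ are *equivalent* if $c'_u=\alpha c_u+c_0$ for some $\alpha>0$ and some fixed vector $c_0$.

Call $c$ **robust** if $u$ is the unique minimizer whenever $d$ is additive on $u\in\mathcal F$ and
$$\|\hat d-d\|_\infty<w_{\min}/2 .$$
No method can improve the constant $1/2$ (Atteson, 1999), even on $\mathcal U$: take the midpoint of two unit-length metrics that differ by a flip. Neighbor joining attains it, but is greedy and ignores word order.

Our construction uses the path sets of Hendy and Penny (1989). Let $Y\subseteq[n]$ be nonempty and of even size. Mark each edge of $u$ that has an odd number of elements of $Y$ on each side. Every internal node meets zero or two marked edges, so the marked edges form disjoint paths that pair up $Y$. Let $M_u(Y)$ denote this pairing and also its indicator vector.

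Let $\pi_u(a,b)$ be the partition of $[n]\setminus\{a,b\}$ into the subtrees hanging from the path between $a$ and $b$. By construction,
$$\{a,b\}\in M_u(Y)\iff a,b\in Y\text{ and }|Y\cap P|\text{ is even for all }P\in\pi_u(a,b),\tag{1}$$
$$\langle M_u(Y),\delta_S\rangle=|Y\cap S|\bmod 2\qquad\text{for }S\in u.\tag{2}$$

Say that $Y$ is *odd on* a frame if it has an odd number of elements in each block. The construction also gives the following **flip rule**. A flip changes $M_u(Y)$ only if $Y$ is odd on its frame. In that case each block has one element not paired inside the block, its *head*. The flip changes the pairing of the heads from $AB,CD$ to $BC,DA$, and changes nothing else.

For real weights $\omega$ on the nonempty even sets, define
$$c^\omega_u=\sum_Y\omega_Y M_u(Y).\tag{3}$$
The terms with $|Y|=2$ supply an arbitrary tree-independent vector.

**Lemma 1.** *Suppose that $\omega\ge0$ and that on every frame some $Y$ with $\omega_Y>0$ is odd.*

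*(a) If $S$ belongs to some tree of $\mathcal F$, then $\langle c^\omega_u,\delta_S\rangle$ is minimized exactly by the trees with $S\in u$.*

*(b) The cost $c^\omega$ is robust.*

*Proof.* (a) In any pairing of $Y$, at least $|Y\cap S|\bmod 2$ pairs are separated by $S$. By Eq. 2, equality holds if $S\in u$.

If $S\notin u$, then $S$ crosses some $S'\in u$ (Utility Lemma 2). Take $Y$ of positive weight that is odd on the resulting frame. No pair of $M_u(Y)$ is separated by $S'$, and an odd block cannot be paired within itself. So some pair is separated by $S$, although $|Y\cap S|$ is even.

(b) Let $d$ be additive on $u$, let $\|\hat d-d\|_\infty<w_{\min}/2$, and let $M$ be a pairing of $Y$ of least $\hat d$-weight. Suppose the paths of two of its pairs share an edge. Re-pairing those four words as $u$ does lowers the $d$-weight by at least $2w_{\min}$. Only four entries are involved, so the $\hat d$-weight also falls, a contradiction.

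Hence the paths of $M$ are edge-disjoint. By parity they use exactly the marked edges, so $M=M_u(Y)$. Thus every term of Eq. 3 is minimized at $u$. If $u'\ne u$, part (a) gives $c^\omega_{u'}\ne c^\omega_u$. So some term of positive weight has a different pairing at $u'$, and is strictly larger there. □

For example, take $\omega\equiv2^{2-n}$. Eq. 1 gives $c^\omega_u(a,b)=2^{-|\pi_u(a,b)|}$, which is the *balanced minimum evolution* (BME) cost of Pauplin (2000). Its robustness is due to Pardi, Guillemot and Gascuel (2010). Bordewich and Mihaescu (2013) give related quartet-based guarantees for BME algorithms.

## 2 Characterizations of the Robust Costs

Robustness leaves no slack at a flip, and this forces the form of the cost.

**Lemma 2.** *Let $c$ be robust, and let $u,u'\in\mathcal F$ differ by a flip from $AB|CD$ to $BC|DA$. Then $\Delta=c_u-c_{u'}$ is nonzero. It is nonnegative on $A\times B$ and $C\times D$, nonpositive on $B\times C$ and $D\times A$, and zero elsewhere. Moreover, $\sum_b\Delta(a,b)=0$ for every word $a$.*

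A *gap* is one of the $n$ positions between consecutive words. For a set $K$ of gaps, let $\partial K$ be the set of words adjacent to exactly one gap of $K$. Every even set is $\partial K$ for exactly two sets $K$, which are complementary.

Fix words $a,b$ and a set $I$ of gaps adjacent to neither. Let $\pi_I$ be the partition of $[n]\setminus\{a,b\}$ obtained by gluing the two words at each gap of $I$. The partitions $\pi_u(a,b)$ with $u\in\mathcal U$ are exactly the $\pi_I$.

**Lemma 3.** *If $c$ is robust on $\mathcal F$, then $c=c^\omega$ for exactly one real $\omega$. Moreover, $c_u(a,b)=f_{ab}(\pi_u(a,b))$ for some functions $f_{ab}$, and*
$$\omega_{\{a,b\}\cup\partial I}=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f_{ab}(\pi_J).\tag{4}$$

Call $c$ *unbiased* if $\langle c_u,d\rangle=\sum_e w_e$ for every additive metric $d$ on $u$.

**Theorem 1.** *On both $\mathcal U$ and $\mathcal T$, the robust costs form a convex cone of dimension $2^{n-1}-1$, whose linear span is the space of all $c^\omega$. On $\mathcal T$, the only unbiased robust cost is BME.*

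*Proof.* Convexity is immediate. The cone lies in the stated space by Lemma 3, and it contains $c^\omega$ for all $\omega>0$ by Lemma 1. Uniqueness of the weights gives the dimension.

By Eq. 2, unbiasedness on $\mathcal T$ says that
$$\sum_Y\omega_Y\,\frac{1-(-1)^{|Y\cap S|}}2=1\qquad\text{for all }S\ne\emptyset,[n].$$
The left side vanishes at $\emptyset$ and $[n]$. The characters $S\mapsto(-1)^{|Y\cap S|}$ are linearly independent, so there is at most one solution. The constant $2^{2-n}$ is a solution. □

The closest earlier statement is a conference abstract of Pardi (2010), for which we know no published proof. It announces that BME is the only optimally robust principle among all those that score trees by linear functions of the distances. Theorem 1 proves this for unbiased costs, which may be what was intended.

Without unbiasedness the claim fails for every $n\ge6$, even for costs invariant under relabeling. Give weight one to each quartet and zero to all other sets. This cost is robust by Lemma 1, and it can select a different tree from BME.

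To see this, take a flip from $u$ to $u'$ whose block $A$ carries the subtree $((xy)z)$, and take $b\in B$. Let $\hat d$ be $\frac12(\delta_{A\cup B}+\delta_{B\cup C})$ plus very long edges on the common splits. By Lemma 1(a) and the flip rule, both costs are minimized by exactly $u$ and $u'$. The ratio $\Delta(z,b)/\Delta(x,b)$ is $2$ for BME and $1$ for the quartet cost. So for small $t>0$, adding $2t$ to $\hat d(z,b)$ and $-3t$ to $\hat d(x,b)$ breaks the tie in opposite directions.

**Local costs.** Call a cost on $\mathcal U$ *local* if $c_u$ is a sum over the internal edges of $u$ of vectors that depend only on the grouped frame $AB|CD$ of the edge. A term depending on the three blocks at a node is also allowed, since it can be shared among the internal edges at that node. The cost of Parikh et al. (2014) is local when its representative leaves are chosen from, or averaged over, the blocks alone.

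For weights supported on quartets, possibly negative, consider two conditions:
$$\sum_{k\in C,\ l\in D}\omega_{\{a,b,k,l\}}\ge0\quad\text{for all }a\ne b\text{ and all disjoint adjacent intervals }C,D\text{ avoiding }a,b,\tag{5}$$
$$\sum_{i\in A,\ j\in B,\ k\in C,\ l\in D}\omega_{\{i,j,k,l\}}>0\quad\text{for every frame }A,B,C,D.\tag{6}$$

**Lemma 4.** *If $\omega$ is supported on quartets and satisfies Eqs. 5 and 6, then $c^\omega$ is robust on $\mathcal U$.*

**Theorem 2.** *Let $n\ge7$. A cost on $\mathcal U$ is robust and local if and only if it is equivalent to some $c^\omega$ with $\omega$ supported on quartets and satisfying Eqs. 5 and 6. Given $\omega$, it can be minimized in $O(n^4)$ arithmetic operations.*

*Proof.* Let $c=c^\omega$ be robust and local. We first show that $\omega_Y=0$ when $|Y|=2r\ge6$.

List $Y$ in cyclic order as $y_1,\dots,y_{2r}$, so that some word lies strictly between $y_4$ and $y_{2r-1}$. This is automatic if $r\ge4$, and can be arranged if $r=3$ because $n\ge7$. Apply Eq. 4 with $a=y_1$ and $b=y_2$. Then $I$ consists of the gaps inside the intervals $[y_3,y_4],\dots,[y_{2r-1},y_{2r}]$. Choose a gap $g$ in the first interval and a gap $h$ in the last. Then $\omega_Y$ is a signed sum, over $J\subseteq I\setminus\{g,h\}$, of
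$$f_{ab}(\pi_{J\cup\{g,h\}})-f_{ab}(\pi_{J\cup\{g\}})-f_{ab}(\pi_{J\cup\{h\}})+f_{ab}(\pi_J).$$

Take a tree realizing $\pi_{J\cup\{g,h\}}$ in which the hanging subtrees containing $g$ and $h$ split first at those gaps. Flipping the edge that attaches either subtree to the path cuts the corresponding gap. Another subtree hangs between these two, so no edge touches both attaching edges. A flip changes only the terms of the flipped edge and its four neighbors. Each term is therefore affected by at most one of the two flips, and the displayed expression vanishes.

We may also discard the weights on pairs, by equivalence. By the flip rule, the sum in Eq. 5 is $\Delta(a,b)$ for any flip with blocks $A,B,C,D$ that has $a$ and $b$ in different blocks among $A,B$. The sum in Eq. 6 is the total of $\Delta$ over $A\times B$ and over $C\times D$, and minus its total over each of $B\times C$ and $D\times A$. Lemma 2 now gives both conditions.

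Conversely, robustness is Lemma 4. For locality we use the familiar decomposition of quartet scores over nodes (cf. Bryant and Steel, 2001). Root $u$ at word $n$. A quartet $i<j<k<l$ is paired as $ij,kl$ or as $il,jk$. The second happens exactly when the lowest common ancestor of $j$ and $k$ spans neither $i$ nor $l$. So, up to a constant, a node with children $[x,y]$ and $[y+1,z]$ contributes
$$\sum_{i<x\le j\le y<k\le z<l}\omega_{\{i,j,k,l\}}\big(\hat d(i,l)+\hat d(j,k)-\hat d(i,j)-\hat d(k,l)\big).$$
Four-dimensional prefix sums give all these scores in $O(n^4)$ operations, and the CKY algorithm takes $O(n^3)$ more. □

The cost of Parikh et al. (2014) with uniformly averaged representatives is not robust for $n\ge7$. Suppose a path has three hanging subtrees, of sizes $x,y,z$ in order. Their edge formulas give its endpoints the coefficient
$$\frac1{4(x+1)}+\frac1{4(z+1)}-\frac1{2(x+1)(z+1)}.$$
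This equals $1/8$ for sizes $(1,2,n-5)$ and is smaller for sizes $(2,1,n-5)$. If the first two subtrees hang on opposite sides, both orders are projective and give the same partition. By Lemma 3, a robust cost would give them the same coefficient.

**Position-free costs.** Call a cost on $\mathcal U$ *position-free* if $c_u(a,b)$ depends only on the sequence of left and right turns on the path from $a$ to $b$. BME is an example. No locality is assumed here. For $2\le k\le n/2$, define
$$\beta^{(k)}_u=\sum_{|K|=k}M_u(\partial K).$$

Suppose $\ell$ subtrees hang on one side of the path from $a$ to $b$, and $r$ on the other. They are delimited by $\ell+1$ and $r+1$ gaps respectively. By Eq. 1, the words $a$ and $b$ are paired exactly when $K$ contains one of these two groups of gaps and misses the other. So $\sum_k\lambda_k\beta^{(k)}$ is position-free, with coefficients
$$F(\ell,r)=\sum_k\lambda_k\left[\binom{n-\ell-r-2}{k-\ell-1}+\binom{n-\ell-r-2}{k-r-1}\right].\tag{7}$$

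We call $\beta^{(2)}$ the **boundary cost**. For two nonadjacent gaps, $\partial K$ is a quartet $\{i-1,i,j,j+1\}$, and $u$ pairs $i$ with $j$ exactly when $[i,j]\in u$. Hence, with one bracket per internal edge and indices modulo $n$,
$$\langle\beta^{(2)}_u,\hat d\rangle=\text{const}+\sum_{[i,j]\in u}\Big(\hat d(i,j)+\hat d(i-1,j+1)-\hat d(i-1,i)-\hat d(j,j+1)\Big).\tag{8}$$
Every other nonnegative combination can encode quadratic binary optimization.

**Lemma 5.** *Let $n\ge8$, $m=\lfloor n/4\rfloor$ and $c=\sum_k\lambda_k\beta^{(k)}$, where $\lambda\ge0$ and $\lambda_k>0$ for some $k\ge3$. There are vectors $d_1,d_2$ and trees $u(\xi)\in\mathcal U$, for $\xi\in\{0,1\}^m$, such that:*

*(a) among the minimizers of $\langle c_u,d_1\rangle$, the minimizers of $\langle c_u,d_2\rangle$ are exactly the trees $u(\xi)$;*

*(b) every product $\xi_s\xi_t$, including $s=t$, is an affine function of $c_{u(\xi)}$.*

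*For rational $\lambda$, these vectors and functions are computable in polynomial time.*

The *extension complexity* of a polytope is the least number of facets of a polytope that maps affinely onto it.

**Theorem 3.** *A position-free cost $c$ on $\mathcal U$ is robust if and only if it is equivalent to $\sum_{k=2}^{\lfloor n/2\rfloor}\lambda_k\beta^{(k)}$ for some nonzero $\lambda\ge0$. For $n\ge8$ there are two possibilities.*

*(a) Only $\lambda_2$ is positive. Then $c$ is equivalent to the boundary cost and can be minimized in $O(n^3)$ operations.*

*(b) Some $\lambda_k$ with $k\ge3$ is positive. Then $\operatorname{conv}\{c_u:u\in\mathcal U\}$ has extension complexity at least $1.5^{\lfloor n/4\rfloor}$.*

*Minimization is NP-hard for any sequence of costs that is of type (b) for all large $n$ and has rational $\lambda$ computable in time polynomial in $n$. In particular, BME is NP-hard over projective trees.*

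*Proof.* For sufficiency, take a frame and any $k$ with $\lambda_k>0$. Some $k$-set $K$ contains two opposite boundary gaps of the frame and misses the other two. Then $\partial K$ is odd on the frame, so Lemma 1 applies.

For necessity, write $c=c^\omega$. Every interleaving of left and right turns occurs with the same partition. By Lemma 3, the coefficients are therefore a function $G(\ell,r)$ of the two counts.

Let $|K|=k$ and $|\partial K|\ge4$, and take a maximal run of $s$ consecutive gaps in $K$. Apply Eq. 4 to the words just before and after the run, so that $I$ is the rest of $K$. This gives
$$\omega_{\partial K}=\sum_j(-1)^{k-s-j}\binom{k-s}{j}G(s-1,\,n-s-1-j)=:\phi(k,s).$$
For $1\le s<k\le n-2$, choose $K$ so that the runs of $K$ and its complement alternate with lengths $s,\,1,\,k-s,\,n-k-1$. Complementary sets have the same boundary, so $\phi(k,s)=\phi(n-k,1)$. Thus $\omega_{\partial K}$ depends only on $\min(k,n-k)$.

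For $s=k-1$, the set $I$ is a single gap $g$, and the weight is $f_{ab}(\pi_{\{g\}})-f_{ab}(\pi_\emptyset)$. This is nonnegative by Lemma 2. The weights are not all zero, since $\Delta\ne0$. This proves the characterization.

Part (a) follows by running CKY on Eq. 8. In part (b), Lemma 5 gives a face that maps affinely onto $\operatorname{conv}\{\xi\xi^\top\}$, and Utility Lemma 3 gives the bound.

For hardness we reduce from Max-Cut (Garey, Johnson and Stockmeyer, 1976). Given a graph on $m$ vertices, put $n=4m$. By Lemma 5(b), we can compute $d_3$ such that $\langle c_{u(\xi)},d_3\rangle$ is a constant minus the size of the cut $\xi$. The numbers $\langle c_u,d_i\rangle$ have a common denominator and polynomial bit length. So for a suitable $N$ of polynomial bit length, every minimizer for $\hat d=N^2d_1+Nd_2+d_3$ is a tree $u(\xi)$ with $\xi$ a maximum cut. BME corresponds to $\lambda_k=1$ for $k<n/2$, with $\lambda_{n/2}=1/2$ when $n$ is even. □

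BME was known to be NP-hard over all trees (Fiorini and Joret, 2012), and when the shape is fixed and the leaves are to be assigned (Frohn, 2021). Theorem 3 shows that fixing the leaf order does not help either. A chart with scores linear in $\hat d$ yields an extended formulation of proportional size (Martin, Rardin and Campbell, 1990). So part (b) excludes such charts of polynomial size without any complexity assumption.

For the parser of Parikh et al. (2014), Eq. 8 gives exact decoding in cubic time. It recovers the correct tree as soon as every distance has error below $w_{\min}/2$, with no factor of $n$.

One point remains open. Outside the local and position-free classes, we have not determined which signed weights $\omega$ are robust.

## 3 Lemma Proofs

*Proof of Lemma 2.* Put $S=A\cup B$ and $S'=B\cup C$. Let $d_0$ give arbitrary lengths of at least one to the common edges of $u$ and $u'$. Perturb $d_0+\delta_S$ by $t\operatorname{sign}\Delta$, and perturb $d_0+\delta_{S'}$ by $-t\operatorname{sign}\Delta$. Letting $t\uparrow1/2$, robustness gives
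$$\langle\Delta,d_0+\delta_S\rangle+\tfrac12\|\Delta\|_1\le0,\qquad-\langle\Delta,d_0+\delta_{S'}\rangle+\tfrac12\|\Delta\|_1\le0.$$
Adding these, $\|\Delta\|_1\le\langle\Delta,\delta_{S'}-\delta_S\rangle$.

The vector $\delta_{S'}-\delta_S$ equals $1$ on $A\times B$ and $C\times D$, equals $-1$ on $B\times C$ and $D\times A$, and is zero elsewhere. This forces the stated signs and support. It also forces equality in both displayed inequalities, for every $d_0$. Varying the length of the leaf edge at $a$ then gives $\sum_b\Delta(a,b)=0$. Finally, $\Delta\ne0$ because the minimizer is unique. □

We prove Lemma 3 in two stages. The first removes the dependence on everything but the partition.

**Utility Lemma 1.** *If $c$ is robust, then for fixed $a,b$ the coefficient $c_u(a,b)$ depends only on $\pi_u(a,b)$.*

*Proof.* By Lemma 2, a flip that preserves the number of edges between $a$ and $b$ preserves $c_u(a,b)$. Such flips include rotations inside a hanging subtree and exchanges of two consecutive hanging subtrees. By Utility Lemma 2, these connect any two trees with the same partition. In $\mathcal U$ the order on each side of the path is forced. So only exchanges between opposite sides are needed, and these preserve projectivity. □

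*Proof of Lemma 3.*

**Case 1: $\mathcal F=\mathcal U$.** Call $a,b\in Y$ *partners* if each open arc between them contains an even number of elements of $Y$. Equivalently, $Y=\{a,b\}\cup\partial I$ for a set $I$ of gaps adjacent to neither word, and this $I$ is unique. Let $\omega_{ab}(Y)$ be the right side of Eq. 4.

By Eq. 1, only partners can be paired. A tree with $\pi_u(a,b)=\pi_J$ pairs them exactly when $I\subseteq J$. Möbius inversion therefore gives
$$c_u(a,b)=\sum_{Y:\ \{a,b\}\in M_u(Y)}\omega_{ab}(Y).\tag{9}$$
It also shows that any expansion $c=c^\omega$ has $\omega_Y=\omega_{ab}(Y)$, which proves uniqueness.

It remains to show that $\omega_{ab}(Y)$ does not depend on the partners chosen. The partner relation on $Y$ is a complete bipartite graph, so it suffices to fix $a$ and vary $b$. Rotate the labels so that $a=n$. Its partners are the first, third, fifth, … elements of $Y\setminus\{a\}$.

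Suppose $\omega_{ab}(Y)\ne\omega_{ab'}(Y)$ for some $Y$ and some partners $b<b'$ of $a$. Choose such an example with $b'-b$ least. Then no partner lies between $b$ and $b'$, so $Y\cap[b,b']=\{b,x,b'\}$ for some $x$. The remaining elements of $Y\setminus\{a\}$ form $\partial J$, for a unique set $J$ of gaps inside $[1,b-1]$ and $[b'+1,n-1]$. Among the examples with these $b,x,b'$, choose one with $|J|$ least.

Let $B=[b,x-1]$, $C=\{x\}$ and $D=[x+1,b']$, and let $A$ contain the other words. Take $u\in\mathcal U$ with an edge $AB|CD$. Arrange $A$ so that the subtrees hanging from the path from $a$ to the root of $A$ are the parts obtained by gluing along $J$. Flip the edge. By Eq. 9 and the flip rule, the zero row sum at $a$ in Lemma 2 reads
$$\sum_Z\big(\omega_{a\,h_B(Z)}(Z)-\omega_{a\,h_D(Z)}(Z)\big)=0.$$
Here $h_B$ and $h_D$ denote heads, and $Z$ ranges over the sets that are odd on the frame and have $a$ as the head of $A$. The last condition means that $Z\cap A=\{a\}\cup\partial J'$ with $J'\subseteq J$.

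By minimality of $b'-b$, a term vanishes unless its heads are $b$ and $b'$ and no partner lies between them. This forces $Z\cap[b,b']=\{b,x,b'\}$. By minimality of $|J|$, the term also vanishes unless $J'=J$. Only the term $Z=Y$ remains. It occurs in the sum and is nonzero, a contradiction.

**Case 2: $\mathcal F=\mathcal T$.** For each circular order $\sigma$, the restriction of $c$ to the $\sigma$-projective trees is robust. Case 1 gives it weights $\omega^\sigma$. Every tree is projective for some order. So it suffices to show that $\omega^\sigma_Y$ is unchanged when two adjacent words $x,x'$ are swapped.

List $Y$ cyclically as $y_1,\dots,y_{2r}$, so that the closed arc $[y_1,y_2]$ contains $x$ and $x'$. Apply Eq. 4 with $\{a,b\}=\{y_1,y_2\}$. The partitions $\pi_J$ glue words only inside $[y_3,y_4],\dots,[y_{2r-1},y_{2r}]$. After the swap, $a$ and $b$ are still consecutive in $Y$, and these intervals are unchanged. By Utility Lemma 1 on $\mathcal T$, the function $f_{ab}$ does not depend on the order. So Eq. 4 gives the same value for both orders. □

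*Proof of Lemma 4.* Write $c=c^\omega$, and write $\omega(\mathcal Q)$ for the total weight of a set $\mathcal Q$ of quartets. Let $u$ be the true tree and let $u'\ne u$. Let $\mathcal D$ be the set of quartets that they pair differently.

We first bound the effect of the noise. For fixed $a,b$, we have $c_u(a,b)=f(\pi_u(a,b))$, where $f(\pi)$ is the sum of $\omega_{\{a,b,k,l\}}$ over the pairs $\{k,l\}$ lying in one part of $\pi$. By Eq. 5, cutting a part into two intervals cannot increase $f$. Let $\pi^*$ be the common refinement of $\pi=\pi_u(a,b)$ and $\pi'=\pi_{u'}(a,b)$. Then
$$|f(\pi)-f(\pi')|\le f(\pi)+f(\pi')-2f(\pi^*).$$
The right side is the weight of the quartets in which exactly one of the two trees pairs $a$ with $b$. Each quartet of $\mathcal D$ is counted for four pairs, so
$$\|c_{u'}-c_u\|_1\le4\,\omega(\mathcal D).\tag{10}$$

Now let $S$ be a side of an internal edge of $u$, and rotate the labels so that $S=[1,s]$. Let $\mathcal D_S$ consist of the quartets $i<j\le s<k<l$ that $u'$ pairs as $jk,li$. These are the quartets of $\mathcal D$ with two words on each side of the edge, and
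$$\langle c_{u'}-c_u,\delta_S\rangle=2\,\omega(\mathcal D_S).\tag{11}$$
Leaf edges contribute zero.

Call the subset of $\mathcal D_S$ with prescribed $(j,k)$, or with prescribed $(i,l)$, a *fiber*. Every fiber has nonnegative weight. Indeed, for fixed $(j,k)$, the words $l$ and $i$ must lie in one part of $\pi_{u'}(j,k)$. That part is an interval containing $n$ and $1$. So the possible $(l,i)$ form either the empty set or a product of two adjacent intervals, and Eq. 5 applies. The case of fixed $(i,l)$ is symmetric. In particular $\omega(\mathcal D_S)\ge0$.

Let $\Sigma$ be the sum of $\omega(\mathcal D_S)$ over the internal edges of $u$. We claim that $\omega(\mathcal D)\le\Sigma$ and that $\Sigma>0$.

For the first claim, let $S_1,S_2$ be the two blocks of the edge that make up $S$, in order. The quartets of $\mathcal D_S$ with $j\in S_1$ form a union of $(j,k)$-fibers. Those with $i\in S_2$ form a union of $(i,l)$-fibers, disjoint from the first. So the remaining set $\mathcal D^*_S$, where $i\in S_1$ and $j\in S_2$, has weight at most $\omega(\mathcal D_S)$. Each quartet of $\mathcal D$ lies in $\mathcal D^*_S$ for exactly two sides $S$, one at each end of the path joining its two pairs in $u$. Summing over both sides of all internal edges gives $2\omega(\mathcal D)\le2\Sigma$.

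For the second claim, choose $S\in u$ crossing some $S'\in u'$. Write their frame in increasing order, with $S=A\cup B$ and, after complementing if needed, $S'=B\cup C$. Divide $\mathcal D_S$ into three classes:

- those with $j\in A$ or $k\in D$, a union of $(j,k)$-fibers;
- those with $i\in B$ or $l\in C$, a union of $(i,l)$-fibers;
- those with $i\in A$, $j\in B$, $k\in C$ and $l\in D$.

A quartet in both of the first two classes would have $i,j\in A$ and $k,l\in C$, or $i,j\in B$ and $k,l\in D$. Then $S'$ would force $u'$ to pair $ij,kl$. So the classes are disjoint. The third class contains every quartet with one word in each block, so its weight is positive by Eq. 6. Hence $\Sigma>0$.

By Eqs. 10 and 11,
$$\langle c_{u'}-c_u,\hat d\rangle\ \ge\ \big(2w_{\min}-4\|\hat d-d\|_\infty\big)\,\Sigma\ >\ 0.\qquad\square$$

*Proof of Lemma 5.* The function $F$ of Eq. 7 is symmetric. Pascal's rule gives
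$$F(\ell,r)=F(\ell+1,r)+F(\ell,r+1)\qquad\text{for }\ell+r\le n-3.\tag{12}$$
Put $\eta=F(1,2)$ and $F_0=F(0,1)$. Then $F(1,1)=2\eta>0$, $F(0,2)=F_0-2\eta$ and $F(0,3)=F_0-3\eta$.

Number the words $0,\dots,n-1$, and let $(x_s,y_s,z_s)=(3s-2,3s-1,3s)$ for $1\le s\le m$. Note that $3m\le n-2$. Let $d_1$ be the sum of $\delta_{[0,t]}$ over $t=3,6,\dots,3m$ and over $3m<t\le n-2$. By Lemma 1(a), its minimizers are the trees containing all these intervals.

Such a tree is specified by choosing, independently for each $s$, a bracketing of $L,x_s,y_s,z_s$, where $L=[0,3s-3]$. Dropping subscripts, the five choices give:

| Bracketing | $c(x,y)$ | $c(y,z)$ | $c(x,z)$ | $2c(x,z)-c(x,y)-c(y,z)+2F_0$ |
|---|---|---|---|---|
| $(L(xy))z$ | $F(0,1)$ | $F(0,3)$ | $F(1,2)$ | $5\eta$ |
| $(Lx)(yz)$ | $F(0,3)$ | $F(0,1)$ | $F(1,2)$ | $5\eta$ |
| $((Lx)y)z$ | $F(0,2)$ | $F(0,2)$ | $F(1,2)$ | $6\eta$ |
| $L((xy)z)$ | $F(0,1)$ | $F(0,2)$ | $F(1,1)$ | $6\eta$ |
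| $L(x(yz))$ | $F(0,2)$ | $F(0,1)$ | $F(1,1)$ | $6\eta$ |

Let $d_2$ equal $2$ on each pair $x_sz_s$, equal $-1$ on each pair $x_sy_s$ and $y_sz_s$, and vanish elsewhere. It selects the first two rows for every $s$. Encode the first row by $\xi_s=0$ and the second by $\xi_s=1$. This proves (a).

Since $c_{u(\xi)}(x_s,y_s)=F_0-3\eta\,\xi_s$, each $\xi_s$ is an affine function of $c_{u(\xi)}$.

For $s<t$, consider the path from $z_s$ to $x_t$. On one side, each intermediate triple contributes two hanging subtrees, for a total of $r=2(t-s-1)$. On the other side there are $2+\xi_s+(1-\xi_t)$ subtrees. By Eq. 12,
$$c_{u(\xi)}(z_s,x_t)=F(2,r)-F(2,r+1)\,(\xi_s+1-\xi_t)+F(2,r+2)\,\xi_s(1-\xi_t).$$
Take $3\le k\le n/2$ with $\lambda_k>0$. Since $r\le n/2-4$,
$$F(2,r+2)\ge\lambda_k\binom{n-r-6}{k-3}>0.$$
We can therefore solve for $\xi_s\xi_t$, which proves (b). All coefficients are explicit in the values of $F$. □

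## Helper Lemmas

We used the following standard facts about trees (Robinson, 1971; Sleator, Tarjan and Thurston, 1988; Semple and Steel, 2003).

**Utility Lemma 2.** *If $\emptyset\ne S\subsetneq[n]$ and $S\notin u$, then $S$ crosses some $S'\in u$. Any two rooted binary trees on the same leaves are connected by rotations. If they have the same leaf order, the rotations can be chosen to preserve it.*

The next bound is due to Kaibel and Weltge (2015), sharpening Fiorini et al. (2015).

**Utility Lemma 3.** *The polytope $\operatorname{conv}\{\xi\xi^\top:\xi\in\{0,1\}^m\}$ has extension complexity at least $1.5^m$. Hence so does any polytope with a face that maps affinely onto it.*
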